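# Quantum PAC Verification with a Number of Trusted Examples Independent of the VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In PAC verification, a verifier with little trusted data tries to obtain a nearly optimal hypothesis with the help of an untrusted prover. A classical verifier needs $\Omega(\sqrt d/\epsilon^2)$ examples for every class of VC dimension $d$. We show that the dependence on $d$ disappears if both parties hold quantum examples and the prover may send one quantum message. For every non-trivial class, in the agnostic setting with an unknown distribution, the verifier needs

$$\Theta\!\left(\frac{\log(1/\delta)}{\epsilon^2}\right)\text{ quantum examples,}\qquad\text{or}\qquad \Theta\!\left(\frac{\log(1/\delta)}{\epsilon}\right)\text{ calls}$$

to a state-preparation oracle and its inverse. The honest prover uses $O((d+\log(1/\delta))/\epsilon^2)$ examples, which is the cost of learning alone.

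The advantage extends beyond classification. Suppose that a classical $n$-sample algorithm remains correct when its input distribution moves by $r$ in Hellinger distance. At constant error, its task can be verified with $O(1/r^2)$ trusted quantum examples or $O(1/r)$ oracle calls, while the prover uses $O(n^3+1/r^2)$ examples, whatever the size of the domain. Stability of this order is also necessary. The proof uses a new finite de Finetti theorem.

Finally, we show that the message has to be quantum. For parities on $d$ bits at constant accuracy, the verifier still needs $\Omega(d)$ quantum examples if the parties communicate classically, share no entanglement, and the honest prover has at most $2^{d/10}$ examples.

## 1 Introduction

In agnostic PAC learning [1, 2], one is given a concept class $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ and examples from an unknown distribution $P$ on $\mathcal X\times\{0,1\}$. Write $\operatorname{err}_P(h)=\Pr_{(x,y)\sim P}[h(x)\ne y]$. The aim is to find, with probability at least $1-\delta$, a hypothesis $h$ satisfying

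$$\operatorname{err}_P(h)\le\min_{c\in\mathcal C}\operatorname{err}_P(c)+\epsilon. \tag{1}$$

If $\mathcal C$ has VC dimension $d$, the number of examples required is [3]

$$\Theta\!\left(\frac{d+\log(1/\delta)}{\epsilon^2}\right). \tag{2}$$

Bshouty and Jackson [4] proposed giving the learner *quantum examples*, which in this setting are copies of

$$|\psi_P\rangle=\sum_{x,y}\sqrt{P(x,y)}\,|x,y\rangle .$$

A basic question is whether such data gives a *generic* advantage, meaning one that holds for every class and assumes nothing about the distribution. Arunachalam and de Wolf [5] proved that (2) remains optimal with quantum examples, as does its analogue for noiseless labels.

Salmon, Strelchuk and Gur [6] obtained a generic advantage by giving the learner a circuit that prepares $|\psi_P\rangle$, together with its inverse. For noiseless labels they reduce the cost from $d/\epsilon$ to about $d/\sqrt\epsilon$, and they show that the factor $d$ cannot be avoided. Isogai, Yoshida and Murao [7] proved that the inverse is needed for this saving, and left open whether it helps in agnostic learning. In all of these models the cost is at least linear in $d$.

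Here we ask the same question about *PAC verification*, introduced by Goldwasser, Rothblum, Shafer and Yehudayoff [8]. The learner, now called the verifier, interacts with an untrusted prover. It must achieve (1) when the prover is honest, and must achieve (1) or reject when the prover cheats. The resource to be minimised is the verifier's own, trusted, data.

Classically a prover is of limited use. Mutreja and Shafer [9] showed that the verifier needs $\Omega(\sqrt d/\epsilon^2)$ examples for every class with $d$ sufficiently large, and for some classes verification is nearly as costly as learning [8]. A similar square-root barrier holds for interactive proofs of properties of distributions [10, 11]. Gur et al. [12] save labelled examples in a different setting, where the labels come from a function that the prover can query.

On the quantum side, Caro et al. [13] let a classical verifier delegate particular learning problems to a quantum prover. A later paper [14] studies verifiers with restricted quantum resources, and finds that quantum communication can help them where classical communication does not. Jeronimo et al. [15] study property testing with coherent samples and short quantum proofs. We know of no earlier generic quantum advantage for PAC verification.

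### 1.1 Our results

Our first result removes $d$ from the verifier's cost.

**Theorem 1.1.** *Let $\mathcal C$ have VC dimension $d$, and let $0<\epsilon,\delta\le1/2$. There is an $(\epsilon,\delta)$-PAC verification protocol for $\mathcal C$ that consists of one quantum message.*

- *The honest prover sends $O((d+\log(1/\delta))/\epsilon^2)$ quantum examples.*
- *The verifier uses either $O(\log(1/\delta)/\epsilon^2)$ quantum examples, or $O(\log(1/\delta)/\epsilon)$ calls to a state-preparation oracle and its inverse.*

*Any hypothesis that the verifier outputs belongs to $\mathcal C$.*

By [9], this saves a factor $\Omega(\sqrt d)$ over the best classical verifier for every class, at constant $\delta$. For parities the factor is $\Omega(d)$, by Theorem 1.4 below. Copies of $|\psi_P\rangle$ suffice for this saving, and the oracle of [6] gives a further quadratic saving in $1/\epsilon$. The bounds are optimal.

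**Theorem 1.2.** *Let $d\ge1$, $\epsilon\le1/16$ and $\delta\le1/4$. In any $(\epsilon,\delta)$-PAC verification protocol for $\mathcal C$, with any number of quantum messages, a verifier with quantum examples needs $\Omega(\log(1/\delta)/\epsilon^2)$ of them. A verifier with the oracle needs $\Omega(\log(1/\delta)/\epsilon)$ calls. If both parties use quantum examples, they need $\Omega((d+\log(1/\delta))/\epsilon^2)$ in total.*

The next theorem applies to every statistical algorithm. It says that a cheating prover can do essentially nothing beyond aborting, or supplying independent samples from a nearby distribution. Here $H$ denotes Hellinger distance.

**Theorem 1.3.** *Let $\mathcal Z$ be a finite set, $n\ge1$, $0<r\le1$ and $0<\delta\le1/2$. There is a protocol with one quantum message, in which the verifier rejects or outputs an element of $\mathcal Z^n$, such that for every distribution $P$ on $\mathcal Z$:*

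1. *With the honest prover, the output has law $P^n$.*
2. *With any prover, the output is within total variation distance $\delta$ of a mixture of rejection and of laws $(P')^n$ with $H(P',P)\le r$.*

*The verifier uses $O(\log(1/\delta)/r^2)$ quantum examples or $O(\log(1/\delta)/r)$ oracle calls. The honest prover sends $O(n^3/\delta^3+\log(1/\delta)/r^2)$ quantum examples.*

None of these bounds depends on $|\mathcal Z|$, and the verifier's bounds do not depend on $n$. In Section 7 we deduce that the trusted data needed to verify any statistical task is determined by the stability of that task under Hellinger perturbations, up to constant factors in the cost and in the (constant) error probability.

The advantage requires both quantum data and quantum communication.

**Theorem 1.4.** *Let $\mathcal C$ be the class of parities on $d$ bits, with $d$ sufficiently large. Let $2^{-d/20}\le\epsilon\le1/16$ and $\delta\le1/4$. In any $(\epsilon,\delta)$-PAC verification protocol for $\mathcal C$:*

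1. *A verifier with classical examples needs $\Omega(d/\epsilon^2)$ of them, even if the messages are quantum.*
2. *Suppose that the messages are classical, the parties share no entanglement, and the honest prover uses at most $2^{d/10}$ quantum examples. Then a verifier with quantum examples needs $\Omega(d/\epsilon^2)$ of them, and a verifier with the oracle needs $\Omega(\sqrt d/\epsilon)$ calls.*

Part 2 allows any number of rounds and messages of any length. Some bound on the prover is needed, since a prover who knows $P$ can describe classically the quantum message of Theorem 1.1.

### 1.2 Technical overview

A classical verifier cannot check an untrusted data set by comparing a few of its entries with trusted ones, because two samples from a large domain are almost always different. Two quantum examples are the same state, and a SWAP test compares them, as observed by Aharonov and Ta-Shma [16]. Our verifier tests a few random registers of the message and measures the rest. Random spot checks of this kind are standard in quantum cryptography and state verification [17, 18]. With the oracle, the verifier instead runs a Grover search for a defective register, using the reflection employed in [6].

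The test is much too weak to certify that the message is close to $|\psi_P\rangle^{\otimes N}$. An accepted message may be entangled and orthogonal to that state. The test certifies only that few registers are defective. This property, however, survives the measurement of other registers. Hence each measured example has a law close to $P$, *conditioned on all earlier examples*. A sequential coupling in the style of Marton [19] then gives uniform convergence with no logarithmic loss, and Theorem 1.1 follows.

An arbitrary algorithm may need independent samples, so Theorem 1.3 calls for a de Finetti theorem. The two usual approaches each fall short. Diaconis and Freedman [20] resample from the empirical distribution, which on a large domain is far from $P$. Conditioning arguments based on entropy [21] cost a factor $\log|\mathcal Z|$, and a dependence on $\log|\mathcal Z|$ also appears in the reduction of Blanc and Valiant from adaptive to oblivious adversaries [22].

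We combine the two approaches. We condition until the overlap with $P$, which is a bounded quantity, stops decreasing. This makes the samples nearly independent on the set where their conditional law is at most $4P$. Samples outside that set are rare, and only for these do we use the empirical distribution.

For Theorem 1.4 we pad each example with the value of a random function. Parties who communicate classically cannot detect that their paddings agree, much as in distributed inner product estimation [23]. Each party's quantum examples can then be simulated from classical ones.

### 1.3 Open problems

The message in Theorem 1.1 has a number of registers that is linear in $d$. Can interaction reduce the quantum communication while the honest prover still uses polynomially many examples?

We do not know the best exponent of $n$ in Theorem 1.3. We also do not know whether the theorem has an analogue for algorithms that measure their quantum examples jointly.

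Our protocols assume pure examples, and fully dephased examples are classical. It would be interesting to determine the cost of verification between these extremes.

### 1.4 Organisation

Section 2 defines the models. Section 3 gives the testing subroutine, and Section 4 analyses the classical sequences that it produces. Sections 5 and 6 prove the upper and lower bounds. Section 7 treats general statistical tasks.

## 2 Preliminaries

All domains are finite. For a distribution $P$ on $\mathcal Z$, let $|\psi_P\rangle=\sum_z\sqrt{P(z)}|z\rangle\in\mathcal H=\mathbb C^{\mathcal Z}$. Define

$$B(P,P')=\sum_z\sqrt{P(z)P'(z)},\qquad H(P,P')=\big\||\psi_P\rangle-|\psi_{P'}\rangle\big\|.$$

Then $H^2=2-2B$, and the total variation distance satisfies $\mathrm{TV}\le H$.

Following [6], a *state-preparation oracle* is a unitary $Q_P$ with $Q_P|\mathrm{IN}\rangle=|\psi_P\rangle$. We take it to act on $\mathcal H\oplus\mathbb C|\mathrm{IN}\rangle$, although our upper bounds hold for any known input state. A *call* is an uncontrolled application of $Q_P$ or $Q_P^\dagger$. A protocol must work for every such unitary.

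**Definition 2.1.** A *task* assigns to each $P$ a set of good answers. In a *verification protocol*, a verifier and a prover exchange finitely many messages, and the verifier then outputs an answer or rejects. The protocol has error $\delta$ if the following hold for every $P$.

- *Completeness.* With the honest prover, the verifier outputs a good answer with probability at least $1-\delta$.
- *Soundness.* With any prover, the verifier outputs an answer that is not good with probability at most $\delta$.

In *$(\epsilon,\delta)$-PAC verification*, the good answers are the classifiers satisfying (1).

The honest prover sees $P$ only through its own examples. A cheating prover is computationally unbounded and may know $P$ and $Q_P$, but cannot act on the verifier's private registers. Examples and calls are counted in the worst case. Table 1 compares the models.

| Verifier's resource | No prover | Classical messages | Quantum messages |
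|---|---|---|---|
| Classical examples | $\Theta(d/\epsilon^2)$ | $\Omega(\sqrt d/\epsilon^2)$ for every class [9] | $\Theta(d/\epsilon^2)$ for parities |
| Quantum examples | $\Theta(d/\epsilon^2)$ [5] | $\Theta(d/\epsilon^2)$ for parities | $\Theta(1/\epsilon^2)$ for every class |
| Calls to $Q_P,Q_P^\dagger$ | $\Omega(d/\sqrt\epsilon)$ [6] | $\Omega(\sqrt d/\epsilon)$ for parities | $\Theta(1/\epsilon)$ for every class |

*Table 1: The verifier's cost at small constant $\delta$. The entries for parities are subject to the hypotheses of Theorem 1.4.*

We use four standard facts.

**(F1) Uniform convergence** [3]. There is a constant $C$ such that, for $n\ge C(d+\ln(1/\delta))/\epsilon^2$ independent examples, with probability at least $1-\delta$ every $c\in\mathcal C$ has empirical error within $\epsilon$ of $\operatorname{err}_P(c)$.

**(F2) Chernoff bound.** If each of $n$ events has probability at most $p$ given the past, then more than $2pn$ of them occur with probability at most $e^{-pn/3}$.

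**(F3) Gentle measurement** [24]. If $\omega\succeq0$, $\operatorname{tr}\omega\le1$ and $\Pi$ is a projector, then $\|\omega-\Pi\omega\Pi\|_1\le2\sqrt{\operatorname{tr}[\omega(I-\Pi)]}$.

**(F4) Grover search** ([25]; see also [6, Section 3]). There is a procedure that makes $O(1/\sqrt\kappa)$ phase queries to $b\in\{0,1\}^N$ and returns an index $i$. If $b$ has at least $\kappa N$ ones, then $b_i=1$ with probability at least $0.09$.

## 3 Testing subroutine

We first describe what the subroutine guarantees. For random variables $Z_1,\dots,Z_N$ in $\mathcal Z$, let $P_m$ be the conditional law of $Z_{m+1}$ given $Z_1,\dots,Z_m$. It is a random distribution.

**Definition 3.1.** Let $N$ be even. A sequence $Z_1,\dots,Z_N$ is *$\eta$-faithful to $P$* if it is exchangeable and, with probability one, $H(P_m,P)\le\eta$ for all $0\le m\le N/2$.

Write $|\psi\rangle=|\psi_P\rangle$. Let $E_i$ be the projector $I-|\psi\rangle\langle\psi|$ acting on register $i$. The operator $W=\sum_{i=1}^NE_i$ counts defective registers.

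**Lemma 3.2.** *Let $\omega$ be a permutation-invariant state on $\mathcal H^{\otimes N}$ that is supported on the subspace $W\le\eta^2N/4$. Measuring $\omega$ in the computational basis gives a sequence that is $\eta$-faithful to $P$.*

*Proof.* The outcomes are exchangeable. Fix $m\le N/2$. The $E_i$ are commuting projectors, so $\omega$ is supported on the subspace $\sum_{i>m}E_i\le\eta^2N/4$. This condition involves only the last $N-m$ registers. It therefore still holds after conditioning on any outcome of positive probability on the first $m$.

The conditional state of the last $N-m$ registers is permutation invariant. Its one-register marginal $\sigma$ thus satisfies

$$\langle\psi|\sigma|\psi\rangle\ge1-\frac{\eta^2N}{4(N-m)}\ge1-\frac{\eta^2}2 .$$

The diagonal of $\sigma$ is $P_m$. Since $|\sigma_{zz'}|\le\sqrt{\sigma_{zz}\sigma_{z'z'}}$, we have

$$\langle\psi|\sigma|\psi\rangle\le B(P_m,P)^2\le B(P_m,P).$$

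Hence $H(P_m,P)^2\le\eta^2$. ∎

Fix $0<\eta,\gamma<1$. Put $\kappa=\eta^2/4$ and $k=\lceil8\ln(2/\gamma)/\kappa\rceil$, and let $N\ge k$ be even.

> **Algorithm 1**
>
> **Input:** $N+k$ untrusted registers, each with state space $\mathcal H$.
>
> **Output:** rejection, or a sequence in $\mathcal Z^N$.
>
> 1. Permute the registers uniformly at random, and set the last $k$ aside.
> 2. Run one of the following tests.
>    - *With examples.* SWAP test each of the last $k$ registers against a trusted copy of $|\psi\rangle$. Reject if any test fails.
>    - *With the oracle.* Repeat $O(\log(2/\gamma))$ times: use (F4) to search the first $N$ registers for a defective one, measure $E_i$ at the index $i$ returned, and reject if the outcome is $1$.
> 3. Permute the first $N$ registers uniformly at random, measure them in the computational basis, and output the result.

**Theorem 3.3.** *Algorithm 1 has the following properties.*

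1. *It uses $k$ trusted examples, or $O(\log(2/\gamma)/\eta)$ oracle calls.*
2. *On input $|\psi\rangle^{\otimes(N+k)}$, its output has law $P^N$.*
3. *On any input, its output is within total variation distance $\gamma$ of a mixture of rejection and a sequence that is $\eta$-faithful to $P$.*

*Proof.* Let $\omega$ be the subnormalised state of the $N$ registers on acceptance, just before the measurement in step 3. It is permutation invariant. Let $\Pi$ project onto $W\le\kappa N$. For each test we check parts 1 and 2, and show that

$$\operatorname{tr}[\omega(I-\Pi)]\le\gamma^2/4. \tag{3}$$

*With examples.* Passing a SWAP test against $|\psi\rangle$ has POVM element $I-E_i/2$. Thus the honest input always passes.

All operators relevant to (3) are functions of $E_1,\dots,E_{N+k}$. We may therefore compute as if these projectors had been measured after step 1, with exchangeable outcomes $b_1,\dots,b_{N+k}$. Only outcomes with $j=\sum_ib_i>\kappa N$ contribute to (3). Given such a $j$, Maclaurin's inequality bounds the probability of passing by

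$$\mathbb E\prod_{i>N}\Big(1-\frac{b_i}2\Big)\le\Big(1-\frac{j}{2(N+k)}\Big)^k\le e^{-\kappa k/4}\le\frac{\gamma^2}4 .$$

*With the oracle.* We have $Q_P(2|\mathrm{IN}\rangle\langle\mathrm{IN}|-I)Q_P^\dagger=2|\psi\rangle\langle\psi|-I$. Controlled on an index $i$, swap register $i$ into a work register, apply this reflection, and swap it back. This implements

$$\sum_{i\le N}|i\rangle\langle i|\otimes(I-2E_i)$$

with two calls. A projective measurement of $E_i$ also costs two calls.

On the joint eigenspace of $E_1,\dots,E_N$ with eigenvalues $b\in\{0,1\}^N$, the displayed operator is a phase query to $b$. Every Kraus operator of the test acts as a scalar on each of these eigenspaces. The honest input has $b=0$, so it passes unchanged. On an eigenspace with more than $\kappa N$ ones, each repetition rejects with probability at least $0.09$. Thus $O(\log(2/\gamma))$ repetitions give (3).

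Finally, (3) and (F3) give $\|\omega-\Pi\omega\Pi\|_1\le\gamma$. Consider the experiment that rejects with probability $1-\operatorname{tr}(\Pi\omega\Pi)$, and otherwise measures the normalisation of $\Pi\omega\Pi$. Its output is within total variation distance $\gamma$ of the true output. Lemma 3.2 gives part 3. ∎

## 4 Learning with faithful sequences

This section is classical. We first show that a faithful sequence can be obtained from an independent one by changing few entries.

**Lemma 4.1.** *Let $Z_1,\dots,Z_{2n}$ be $\eta$-faithful to $P$. The first $n$ entries can be coupled with $(Z_1',\dots,Z_n')\sim P^n$ so that the two sequences differ in more than $2\eta n$ places with probability at most $e^{-\eta n/3}$.*

*Proof.* Generate the pairs in order. Given the first $m$ pairs, draw $(Z_{m+1},Z'_{m+1})$ from a maximal coupling of $P_m$ and $P$. Both sequences have the required laws. Each pair disagrees with conditional probability $\mathrm{TV}(P_m,P)\le\eta$. Apply (F2). ∎

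This suffices for empirical risk minimisation. A general algorithm may fail when a few entries are changed adaptively, so we need the following de Finetti theorem.

**Theorem 4.2.** *Let $0<\eta\le1/5$, $0<\gamma<1$ and $n\ge1$. Put*

$$L=\Big\lceil\frac{n^2}\gamma+\frac{\ln(1/\gamma)}{\eta^2}\Big\rceil,\qquad T=\Big\lceil\frac{8n\eta^2}{\gamma^2}\Big\rceil .$$

*If $Z_1,\dots,Z_N$ is $\eta$-faithful to $P$ and $N\ge2TL$, then the law of $(Z_1,\dots,Z_n)$ is within total variation distance $3\gamma$ of a mixture of laws $(P')^n$ with $H(P',P)\le5\eta$.*

*Proof.* **Step 1: choosing how much to condition on.** By exchangeability, $P_m(z)=\Pr[Z_N=z\mid Z_1,\dots,Z_m]$. Hence $(P_m)_{m\le N/2}$ is a martingale. Let

$$\Phi_m=\mathbb E\,B(P_m,P)\in[1-\eta^2/2,\,1].$$

For $m\le m'\le N/2$, expanding the square and using the martingale property gives

$$\Phi_m-\Phi_{m'}=\frac12\,\mathbb E\sum_{z:\,P_m(z)>0}\sqrt{\frac{P(z)}{P_m(z)}}\Big(\sqrt{P_{m'}(z)}-\sqrt{P_m(z)}\Big)^2. \tag{4}$$

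Here we used that $P_m(z)=0$ implies $P_{m'}(z)=0$. In particular $\Phi$ is non-increasing. So there is an $m\in\{0,L,\dots,(T-1)L\}$ with $\Phi_m-\Phi_{m+L-1}\le\eta^2/(2T)$.

Fix this $m$, and write $f=P_m$ and $g=P_{m+L-1}$. Define

$$S=\{z:f(z)>4P(z)\},\qquad D=\mathbb E\Big[\sum_{z\notin S}\big(\sqrt{g(z)}-\sqrt{f(z)}\big)^2\ \Big|\ Z_1,\dots,Z_m\Big].$$

Outside $S$, the factor $\sqrt{P/f}$ in (4) is at least $1/2$. Therefore

$$\mathbb E D\le2\eta^2/T. \tag{5}$$

From now on we condition on $Z_1,\dots,Z_m$, which fixes $f$, $S$ and $D$. The block $Y=(Z_{m+1},\dots,Z_{m+L})$ has an exchangeable conditional law $\mu$.

**Step 2: samples in $S$ are rare.** For $z\in S$ we have $\sqrt{f(z)}-\sqrt{P(z)}>\sqrt{P(z)}$. Hence $P(S)\le H(f,P)^2\le\eta^2$. For $m\le j<m+L$, the triangle inequality in $\ell_2(S)$ gives

$$\sqrt{P_j(S)}\le\sqrt{P(S)}+H(P_j,P)\le2\eta .$$

In particular $f(S)\le4\eta^2<1$. Let $a$ be the fraction of entries of $Y$ that lie in $S$. By (F2),

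$$\Pr[a>8\eta^2]\le e^{-4\eta^2L/3}\le\gamma. \tag{6}$$

**Step 3: samples outside $S$ can be redrawn.** Let $f^\circ$ be $f$ conditioned on the complement of $S$. Define a Markov kernel by $K(z)=\delta_z$ for $z\in S$ and $K(z)=f^\circ$ for $z\notin S$. Let $\mathsf K$ apply $K$ independently to each of the first $n$ coordinates of $\mathcal Z^L$. We claim that

$$\mathrm{TV}(\mu,\mathsf K\mu)\le2\sqrt{nD}. \tag{7}$$

We may assume $nD<1$. Consider the unit vector $\Psi=\sqrt\mu\in(\mathbb R^{\mathcal Z})^{\otimes L}$. Let $R$ be the orthogonal projector onto the span of $\sqrt{f^\circ}$ and the basis vectors indexed by $S$. Let $R_i$ apply $R$ to coordinate $i$.

The vector equal to $\sqrt g$ on $S$ and to $\sqrt f$ elsewhere lies in the range of $R$. Hence

$$\|(I-R)\sqrt g\|^2\le\sum_{z\notin S}\big(\sqrt{g(z)}-\sqrt{f(z)}\big)^2 .$$

Now $g$ is the law of $Y_L$ given $Y_1,\dots,Y_{L-1}$. Averaging over those coordinates gives $\|(I-R_L)\Psi\|^2\le D$. By exchangeability the same bound holds for every $R_i$. These projectors commute, so $\Psi'=R_1\cdots R_n\Psi$ satisfies $1-\|\Psi'\|^2\le nD$.

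Let $\mu'(y)=\Psi'(y)^2/\|\Psi'\|^2$. The unit vectors $\Psi$ and $\Psi'/\|\Psi'\|$ have inner product $\|\Psi'\|$, so

$$\mathrm{TV}(\mu,\mu')\le\sqrt{1-\|\Psi'\|^2}\le\sqrt{nD}.$$

For $i\le n$, fix all coordinates other than the $i$th. Since $R_i\Psi'=\Psi'$, the restriction of $\mu'$ to $y_i\notin S$ is proportional to $f^\circ(y_i)$. Thus $\mathsf K\mu'=\mu'$. Markov kernels do not increase total variation distance, so (7) follows from the triangle inequality.

**Step 4: the mixture.** Draw $\widetilde Y_i\sim K(Y_i)$ independently for $i\le n$. By exchangeability, the law of $(\widetilde Y_1,\dots,\widetilde Y_n)$ is unchanged if we use $n$ uniformly random distinct positions of $Y$ in place of the first $n$. Choosing the positions with replacement changes this law by at most $n^2/(2L)\le\gamma$. After that change, and given $Y$, the samples are independent with law

$$P'=\frac1L\sum_{i=1}^LK(Y_i).$$

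Outside $S$ we have $P'=(1-a)f^\circ$. If $a\le8\eta^2$, then

$$B(P',f)\ge\sqrt{(1-a)(1-f(S))}\ge1-8\eta^2 .$$

In that case $H(P',f)\le4\eta$, and so $H(P',P)\le5\eta$. If $a>8\eta^2$, replace $P'$ by $P$. By (6), this costs at most $\gamma$.

It remains to average over $Z_1,\dots,Z_m$. By (5) and Jensen's inequality, the error in (7) averages to at most $2\sqrt{2n\eta^2/T}\le\gamma$. The unconditional law of $(Y_1,\dots,Y_n)$ is that of $(Z_1,\dots,Z_n)$. The three errors sum to $3\gamma$. ∎

## 5 Upper bounds on verification complexity

In both protocols, the honest prover sends $N+k$ quantum examples and the verifier runs Algorithm 1.

*Proof of Theorem 1.1.* Take $\eta=\epsilon/8$, $\gamma=\delta/3$ and $N=2n$, where $n$ is a sufficiently large constant multiple of $(d+\log(1/\delta))/\epsilon^2$. Then $N\ge k$. If Algorithm 1 accepts, the verifier outputs a concept with the least empirical error on the first $n$ outcomes.

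Suppose that the outcomes form an $\eta$-faithful sequence. By Lemma 4.1, except with probability $\delta/3$, the first $n$ differ from an independent sample in at most $\epsilon n/4$ places. By (F1), except with probability $\delta/3$, all empirical errors on that independent sample are accurate to within $\epsilon/4$. All empirical errors on the verifier's sample are then accurate to within $\epsilon/2$, and so the minimiser satisfies (1).

Soundness now follows from part 3 of Theorem 3.3, with total error at most $\delta$. Completeness follows from part 2 and (F1). Part 1 gives the verifier's cost. ∎

*Proof of Theorem 1.3.* Take $\eta=r/5$, $\gamma=\delta/4$ and $N=2\max\{TL,k\}$, with $T$ and $L$ as in Theorem 4.2. If Algorithm 1 accepts, the verifier outputs the first $n$ outcomes. Theorems 3.3 and 4.2 give both guarantees, with total error $\gamma+3\gamma=\delta$. The prover's cost follows from

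$$TL=O\!\left(\Big(1+\frac{nr^2}{\delta^2}\Big)\Big(\frac{n^2}\delta+\frac{\log(1/\delta)}{r^2}\Big)\right)=O\!\left(\frac{n^3}{\delta^3}+\frac{\log(1/\delta)}{r^2}\right).\qquad∎$$

## 6 Lower bounds on verification complexity

### 6.1 Optimality of the protocol

*Proof of Theorem 1.2.* Choose a point $x$ at which two concepts disagree. For $\theta\in[0,\pi/2]$, let $P_\theta$ give probability $\cos^2\theta$ to $(x,0)$ and $\sin^2\theta$ to $(x,1)$. Put

$$\ell=\arcsin(2\epsilon),\qquad\theta_0=\frac\pi4+\frac\ell2,\qquad\theta_1=\frac\pi4-\frac\ell2 .$$

Fix the prover to behave as the honest prover does on $P_{\theta_0}$. Let $p(\theta)$ be the probability that the verifier outputs a hypothesis with $h(x)=1$ when its own data comes from $P_\theta$. Predicting the less likely label has excess error $|\cos2\theta|$. Completeness and soundness therefore give

$$p(\theta_0)\ge1-\delta,\qquad p(\theta)\le\delta\quad\text{for }\theta\in[\theta_1-\ell,\theta_1]. \tag{8}$$

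Suppose that the verifier uses $k$ examples. The examples for $\theta_0$ and $\theta_1$ have inner product $\cos\ell$, so (8) implies

$$1-2\delta\le\sqrt{1-(1-4\epsilon^2)^k}.$$

Thus $(1-4\epsilon^2)^k\le4\delta(1-\delta)$, and $k=\Omega(\log(1/\delta)/\epsilon^2)$.

Suppose instead that it makes $q$ calls. Let the oracle exchange $|\mathrm{IN}\rangle$ with $|x,0\rangle$ and then rotate the label qubit through $\theta$. This defines $p(\theta)\in[0,1]$ for every real $\theta$, and $p$ is a trigonometric polynomial of degree at most $2q$. Bernstein's inequality and (8) give $2q\ell\ge1/2$.

For the dependence on $\delta$, the maximum principle gives $|p(\zeta)|\le e^{2q|\operatorname{Im}\zeta|}$ for complex $\zeta$. Consider the disc of radius $2\ell$ about $\theta_1$, slit along $[\theta_1-\ell,\theta_1]$. We have $|p|\le\delta$ on the slit and $|p|\le e^{4q\ell}$ on the circle. By scale invariance, the harmonic measure of the slit seen from $\theta_0=\theta_1+\ell$ is an absolute constant $c>0$. The two-constants theorem [26] yields

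$$1-\delta\le p(\theta_0)\le\delta^c e^{4q\ell}.$$

Together, the two estimates give $q\ell=\Omega(\log(1/\delta))$.

Finally, the honest prover and the verifier together form an agnostic learner. By [5], their total number of quantum examples is at least of order (2). ∎

### 6.2 Classical data or classical messages

Let $P$ be a distribution on $\mathcal Z$, and let $J\ge2$. For a function $F:\mathcal Z\times\mathbb Z_J\to\mathbb Z_J$, define the *padded distribution* $P^F$ as the law of $(z,j,F(z,j))$, where $z\sim P$ and $j$ is uniform and independent of $z$.

We use the Fourier basis on the last component, and label basis vectors by $w=(z,j,b)$. Let

$$\rho=\operatorname{diag}(P)\otimes I/J^2 .$$

Define a state $\sigma_t(P)$ as follows. Draw $w_1,\dots,w_t$ independently from the diagonal of $\rho$, and prepare the normalised symmetrisation of $|w_1\rangle\cdots|w_t\rangle$. This state can be made from $t$ classical samples of $P$. Note that $\sigma_1(P)=\rho$ is a classical sample with uniformly random padding.

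The next lemma adapts the analysis of random phase states in [27]. Permutation inequalities like (9) are familiar from lower bounds on learning without quantum memory [28].

**Lemma 6.1.** *Several parties hold $t_1,\dots,t_s$ copies of $|\psi_{P^F}\rangle$, for a common uniformly random $F$ that is not revealed to them. Let $t=\sum_it_i$ and assume $t^2\le J$. For any procedure using local operations and classical communication, replacing their joint input by $\bigotimes_i\sigma_{t_i}(P)$ changes the output law by at most $3t^2/J$ in total variation distance.*

*Proof.* Define

$$\omega_t=\mathbb E_F\,|\psi_{P^F}\rangle\langle\psi_{P^F}|^{\otimes t},\qquad\Gamma_t=\sum_{\pi\in S_t}\pi\,\rho^{\otimes t}.$$

Call a tuple $(w_1,\dots,w_t)$ *regular* if its indices $j_i$ are distinct and all its $b_i$ are non-zero. Let $A_t$ be the restriction of $\Gamma_t$ to the span of the regular tuples. This span is invariant under $\rho^{\otimes t}$ and under permutations, so $0\preceq A_t\preceq\Gamma_t$.

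The regular draws in the definition of $\sigma_t(P)$ contribute exactly $A_t$. Hence $A_t\preceq\sigma_t(P)$, and $\operatorname{tr}A_t\ge1-t^2/J$ by a union bound.

The amplitude of $|\psi_{P^F}\rangle$ at $w=(z,j,b)$ is $\sqrt{\rho_{ww}}\,e^{2\pi ibF(z,j)/J}$. An entry of $\omega_t$ indexed by two tuples survives the average over $F$ exactly when, at each $(z,j)$, their sums of $b$-values agree modulo $J$. A regular tuple has $t$ non-zero sums, so it is matched only by its own rearrangements. Thus $\omega_t$ is block diagonal with regular block $A_t$, and $A_t\preceq\omega_t$.

Since $\|\rho\|\le J^{-2}$, a permutation with $c$ cycles has $\operatorname{tr}(\pi\rho^{\otimes t})\le J^{-2(t-c)}$. Summing over permutations gives

$$\operatorname{tr}\Gamma_t\le\prod_{i<t}(1+i/J^2)\le1+t^2/J.$$

Next, for positive semidefinite $M$ and $M'$ on $a$ and $a'$ registers, we claim that

$$\operatorname{tr}[(M\otimes M')\Gamma_{a+a'}]\ge\operatorname{tr}[M\Gamma_a]\operatorname{tr}[M'\Gamma_{a'}]. \tag{9}$$

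Let $X$ be the compression of $(\sqrt\rho)^{\otimes a}M(\sqrt\rho)^{\otimes a}$ to the symmetric subspace, and define $X'$ similarly. The left side of (9) equals $\sum_\pi\operatorname{tr}[\pi(X\otimes X')]$.

The operator $X\otimes X'$ is unchanged by multiplication, on either side, by permutations within the two groups of registers. So if $\pi$ moves $u$ registers from the first group to the second, we may replace it by $u$ disjoint swaps between the groups. Its contribution is then $\operatorname{tr}[X_{(u)}X'_{(u)}]\ge0$, where the subscript denotes the marginal on $u$ registers. The permutations with $u=0$ contribute the right side of (9). This proves the claim, which extends to more parties by induction.

Any event in the parties' procedure has a POVM element $0\preceq M\preceq I$ that is a sum of tensor products of positive semidefinite operators. Therefore

$$\begin{aligned}\operatorname{tr}[M\omega_t]&\ge\operatorname{tr}[MA_t]\ge\operatorname{tr}[M\Gamma_t]-2t^2/J\\&\ge\operatorname{tr}\Big[M\bigotimes_iA_{t_i}\Big]-2t^2/J\ge\operatorname{tr}\Big[M\bigotimes_i\sigma_{t_i}(P)\Big]-3t^2/J .\end{aligned}$$

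The third inequality uses (9) and $\Gamma_{t_i}\succeq A_{t_i}$. The bound holds for every event, which proves the lemma. ∎

*Proof of Theorem 1.4.* Let $J=2^{\lfloor d/4\rfloor}$ and $a=d-2\lfloor d/4\rfloor\ge d/2$. Regard a $d$-bit input as a string $x\in\{0,1\}^a$ followed by padding in $\mathbb Z_J^2$. On $\mathcal Z=\{0,1\}^a\times\{0,1\}$, let $U$ be the uniform distribution. For $s\in\{0,1\}^a$, let

$$P_s(x,y)=2^{-a-1}\big(1+8\epsilon(-1)^{y+s\cdot x}\big).$$

The parity $s\cdot x$ has error $1/2-4\epsilon$ under $P_s$, whatever the padding. Orthogonality of parities gives

$$\chi^2\big(\mathbb E_sP_s^m\,\big\|\,U^m\big)=2^{-a}\big((1+64\epsilon^2)^m-1\big).$$

Since $\chi^2\ge4\,\mathrm{TV}^2$, distinguishing $U$ from a random $P_s$ with advantage $1/4$ requires

$$m\ge\frac{(a-2)\ln2}{64\epsilon^2} \tag{10}$$

classical samples. As in [8, 9], we turn a verifier into a distinguisher by simulating the prover.

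*Quantum examples and classical messages.* For later use we allow error $\delta\le1/3$. Suppose that the verifier uses $k$ examples and the honest prover uses $n$. We may assume $k\le d/\epsilon^2$. Let $v=\lceil2/\epsilon^2\rceil$ and $t=n+k+v$. Then $t\le(d+4)2^{d/10}$, so $3t^2/J\le0.02$ for large $d$.

The distinguisher receives $k+v$ classical samples of $P$, where $P$ is $U$ or some $P_s$. It runs the verifier on $\sigma_k(P)$ and the honest prover on $\sigma_n(U)$, which it can prepare without data. It gives the other $v$ samples uniformly random padding. It answers "uniform" exactly when the verifier outputs a hypothesis whose empirical error on these $v$ samples exceeds $1/2-2\epsilon$.

Suppose that $P=U$. By Lemma 6.1 and completeness for the distributions $U^F$, the verifier outputs a hypothesis with probability at least $1-\delta-0.02$. Its errors on the $v$ samples are independent fair coins. By Hoeffding's inequality, the answer is "uniform" with probability at least $1-\delta-0.04$.

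Suppose that $P=P_s$. Apply Lemma 6.1 to one party holding the verifier's $k$ registers and to $v$ parties holding one register each. The simulated prover is part of the first party's local operations. At a cost of $0.02$, we may assume that all $k+v$ registers are examples of one distribution $P_s^F$.

For each $F$, soundness says that the verifier outputs a hypothesis of error greater than $1/2-3\epsilon$ with probability at most $\delta$. Any other hypothesis exceeds the empirical threshold with probability at most $e^{-2v\epsilon^2}<0.02$. So the answer is "uniform" with probability at most $\delta+0.04$.

The advantage is at least $1-2\delta-0.08>1/4$. Applying (10) with $m=k+v$ gives $k=\Omega(d/\epsilon^2)$.

*Classical examples.* Use the same distinguisher, with uniformly padded versions of $P$ and $U$ as the data of the verifier and the prover respectively. Completeness and soundness now apply directly, without Lemma 6.1. No restriction on the messages or on the prover is needed, and part 1 follows.

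*Oracle calls and classical messages.* We replace $q$ calls by $O(q^2)$ examples, following [27, 29]. Let $|\psi\rangle$ be the quantum example. For a uniformly random angle $\theta$, put

$$|\phi_\theta\rangle=\big(|\mathrm{IN}\rangle-e^{i\theta}|\psi\rangle\big)/\sqrt2 .$$

Then $e^{-i\theta}(I-2|\phi_\theta\rangle\langle\phi_\theta|)$ is a valid oracle, and its global phase does not affect the protocol.

Ji, Liu and Song [27] show that $q$ reflections about a state can be simulated with trace-distance error $O(q/\sqrt K)$ from $K$ copies of that state. Each reflection is replaced by a reflection about the symmetric subspace of the query register and the copies, so the simulation is local to the verifier.

Averaged over $\theta$, the state $|\phi_\theta\rangle^{\otimes K}$ is a mixture over $u\sim\operatorname{Bin}(K,1/2)$. Its $u$th component is the uniform superposition of all placements of $u$ copies of $|\psi\rangle$ among $K$ registers, with the others in $|\mathrm{IN}\rangle$. Since $|\mathrm{IN}\rangle\perp\mathcal H$, this component is the image of $|\psi\rangle^{\otimes u}$ under an isometry that does not depend on $\psi$.

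Taking $K=O(q^2)$, we obtain a verifier that uses $K$ examples and has error at most $1/4+1/12=1/3$. The first case gives $q^2=\Omega(d/\epsilon^2)$. ∎

## 7 Application to general statistical tasks

**Definition 7.1.** A task is *$(r,\delta)$-stable with $n$ samples* if there is a classical algorithm with the following property. Whenever $H(P',P)\le r$, the algorithm, given $n$ independent samples of $P'$, returns an answer that is good for $P$ with probability at least $1-\delta$.

**Theorem 7.2.** *Let $0<r\le1$ and $0<\delta<1/4$. The following hold for every task.*

1. *If the task is $(r,\delta)$-stable with $n$ samples, then it has a verification protocol with error $2\delta$, one quantum message, and the costs given in Theorem 1.3.*
2. *If the task has a verification protocol with error $\delta$ whose verifier uses $k\ge1$ quantum examples, then it is $(\delta/(2\sqrt k),4\delta)$-stable with some finite number of samples. If the verifier instead makes $q\ge1$ calls, the same holds with radius $\delta/(2q)$.*

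*Proof.* For part 1, run the stable algorithm on the output of the protocol of Theorem 1.3.

For part 2, let $r$ be the claimed radius, and suppose that $H(P',P)\le r$. Draw enough samples of $P'$ that their empirical distribution $\widehat P$ satisfies $H(\widehat P,P')\le r$, except with probability $\delta$. Then $H(\widehat P,P)\le2r$. Classically simulate the honest protocol on $\widehat P$ and return its answer. The simulated verifier rejects with probability at most $\delta$.

Now replace the verifier's data by data for $P$, leaving the prover unchanged. With examples, this changes the output law by at most

$$\sqrt{1-B(\widehat P,P)^{2k}}\le\sqrt k\,H(\widehat P,P)\le\delta .$$

With the oracle, take $Q_P=VQ_{\widehat P}$, where $V$ is the planar rotation sending $|\psi_{\widehat P}\rangle$ to $|\psi_P\rangle$. Since $\|V-I\|=H(\widehat P,P)$, the output law changes by at most $2rq=\delta$.

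Soundness applies to the modified run. Hence the original run returns an answer that is not good for $P$ with probability at most $2\delta$. The total failure probability is at most $4\delta$. ∎

Thus, at constant error, the verifier's cost is the inverse square of the stability radius with examples, and the inverse of that radius with the oracle. We end with three consequences.

**Bounded losses.** Consider agnostic learning with any loss in $[0,1]$, such as multiclass classification or bounded regression. Moving $P$ by $r$ in Hellinger distance changes every risk by at most $r$. An $n$-sample learner with excess risk $\epsilon/2$ is therefore stable with radius $\epsilon/4$ for the task of achieving excess risk $\epsilon$. At constant error, this task can be verified with $O(1/\epsilon^2)$ trusted examples and $O(n^3+1/\epsilon^2)$ untrusted ones. No uniform convergence bound is required.

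**Properties of distributions.** Suppose that an $n$-sample tester distinguishes distributions with some property from those that are $\epsilon/2$-far from it in total variation distance. Run it on the output of Theorem 1.3 with $r=\epsilon/2$. If $P$ has the property, the honest prover convinces the verifier. If $P$ is $\epsilon$-far, every $P'$ in the mixture is $\epsilon/2$-far. This gives a constant-error proof system with $O(1/\epsilon^2)$ trusted quantum examples and $O(n^3+1/\epsilon^2)$ untrusted ones. A classical verifier needs $\Omega(\sqrt{|\mathcal Z|})$ samples even for uniformity [10].

**Delegating the training.** Suppose that $\mathcal X=\{0,1\}^b$, and that concepts are indexed by strings of length $\operatorname{poly}(b)$ and can be evaluated in time $\operatorname{poly}(b)$. In Theorem 1.1, the verifier may return the measured sample to the prover. The prover names an empirical risk minimiser and proves that it is minimal. This is a coNP statement, so it has a classical interactive proof [30]. The verifier then runs in time $\operatorname{poly}(b,1/\epsilon,\log(1/\delta))$, and the bounds on examples and calls are unchanged. We claim no polynomial bound on the honest prover's running time.
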